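# A Short Convergence Proof for Lookahead-Bounded Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the lookahead-bounded Q-learning (LBQL) algorithm of El Shar and Jiang converges almost surely. LBQL maintains three coupled tables: an action-value estimate, a lower bound, and an upper bound. Each is updated by averaging and then clipping. One scalar lemma about such updates, applied to the three tables, gives convergence of the action-values and, when the penalties are exact, of both bounds. The same argument covers LBQL with experience replay. Beyond basic dynamic programming, we use only the convergence of $L^2$-bounded martingales and, for replay, the strong law of large numbers.

## 1. Introduction

Q-learning (Watkins, 1989) estimates optimal action-values from sampled transitions, and its almost sure convergence is classical (Jaakkola et al., 1994; Tsitsiklis, 1994). However, the classical theorems do not directly cover variants that feed other learned quantities back into the iterate.

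This paper concerns one such variant, *lookahead-bounded Q-learning* (El Shar & Jiang, 2020). LBQL clips each Q-learning update between two bounds learned by *information relaxation* (IR). The bounds are noisy and are computed from the iterate that they constrain. We show that this feedback needs very little analysis. The IR estimates lie on the correct side of the optimal value in conditional mean, whichever table produced them. Moreover, the limiting behavior of a clipped average is controlled by its conditional means and its clipping levels.

**Main Contributions.**

1. We isolate a lemma on clipped averages whose clipping levels may be arbitrary random sequences. Its proof is a single change of variable.
2. We deduce both parts of Theorem 1 of El Shar & Jiang (2020). We invoke none of their lemmas, no duality theorem, and no stochastic approximation theorem.
3. We obtain their Theorem 2, on experience replay, from the same proof. We also observe that the lower bound converges even with sampled penalties.

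Section 2 discusses earlier work, and Section 3 sets up the model and the lookahead estimates. Section 4 states the algorithm and the results, and Section 5 concludes. Complete proofs are in Appendix A.

## 2. Related Literature

Several papers analyze Q-learning with projections. Kunnumkal & Topaloglu (2010) project onto a known set of monotone vectors. Adamczyk et al. (2024) prove convergence of a Bellman iteration clipped between fixed, valid bounds. El Shar & Jiang (2023) clip at a learned Lagrangian bound whose update targets do not involve the clipped iterate. For ordinary Q-learning, Regehr & Ayoub (2021) give an elementary proof through the action-replay process.

Closest to our paper is the analysis of El Shar & Jiang (2020), the only earlier proof for LBQL that we know of. We keep its outline: the bounds become valid, then the iterate converges, then the bounds converge. We replace the proof of each step, as summarized in Section 4.2.

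Our tools also have precedents. Recursions containing a maximum, studied pathwise once a noise series converges, go back to Dvoretzky (1956) and Derman & Sacks (1959). Adding the tail of that series to the iterate is a form of the perturbed-state device (see Kushner & Yin, 2003). Our contraction step condenses the shrinking-bounds argument of Tsitsiklis (1994), and our boundedness proof adapts the induction for ordinary Q-learning (see Gosavi, 2006). The zero-mean penalty argument is the weak duality argument of Brown et al. (2010). The link between penalized rewards and Bellman residuals appears in Brown & Haugh (2017). Our contribution is to combine these ideas so that one lemma handles all three tables.

## 3. Background

### 3.1. MDP Model

The state space $\mathcal S$ and action space $\mathcal A$ are finite, and $x=(s,a)$ denotes a state-action pair. The successor of $x$ is $f(x,w)$, where the disturbances $w$ are i.i.d. with law $p$. Expected rewards satisfy $|r(x)|\le R_{\max}$, the discount factor is $\gamma\in(0,1)$, and $\rho=R_{\max}/(1-\gamma)$.

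A *table* is a real function on $\mathcal S\times\mathcal A$. Inequalities and limits of tables are entrywise, and $\|\cdot\|$ is the maximum norm. For a table $\varphi$, let $V_\varphi(s)=\max_a\varphi(s,a)$, and let $\pi_\varphi$ be a greedy policy. The Bellman operator is

$$(H\varphi)(x)=r(x)+\gamma\,\mathbf E\big[V_\varphi(f(x,w))\big].$$

We use the following standard facts (Puterman, 1994). The operator $H$ is a $\gamma$-contraction whose fixed point is the optimal action-value function $Q^*$, and $\|Q^*\|\le\rho$. The action-value function $Q^\pi$ of a stationary policy satisfies $Q^\pi\le Q^*$, with equality if $\pi$ is greedy for $Q^*$.

### 3.2. Absorption Time Formulation

The lookahead replaces discounting by random termination. Add an absorbing state $\tilde s$, at which every table is taken to be zero. A *lookahead sample* $\omega$ equals a stop symbol $\dagger$ with probability $1-\gamma$, and is otherwise drawn from $p$. Set $h(x,\dagger)=\tilde s$ and $h(x,w)=f(x,w)$.

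A *sample path* is an i.i.d. sequence $\omega_1,\omega_2,\ldots$ of lookahead samples, and $\tau$ is the index of its first stop symbol. Thus $\mathbf P(\tau>t)=\gamma^t$, $\mathbf E[\tau]=1/(1-\gamma)$, and $\mathbf E[\tau^2]<\infty$.

### 3.3. Upper and Lower Bounds using IR

Fix a table $\varphi$ and write $s'=h(x,\omega_{t+1})$. The penalty at stage $t$ is

$$\zeta_t(x)=V_\varphi(s')-e_t(x).\tag{1}$$

The penalty is *exact* if $e_t(x)=\mathbf E[V_\varphi(h(x,\omega))]$, which equals $(H\varphi)(x)-r(x)$. It is *sampled* if $e_t(x)$ is the average of $V_\varphi(h(x,\cdot))$ over a batch of $K$ lookahead samples independent of the path.

Starting from $\hat Q^U_\tau=\hat Q^L_\tau=0$, define for $t=\tau-1,\ldots,0$

$$\hat Q^U_t(x)=r(x)-\zeta_t(x)+\max_a\hat Q^U_{t+1}(s',a),\tag{2}$$

$$\hat Q^L_t(x)=r(x)-\zeta_t(x)+\hat Q^L_{t+1}(s',\pi_\varphi(s')).\tag{3}$$

It will not matter whether different penalty evaluations share a batch.

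**Proposition 1 (Lookahead Estimates).** *Let $\hat Q_0$ denote either $\hat Q_0^L$ or $\hat Q_0^U$.*

*(i) $\|\hat Q_0\|\le\tau\,(R_{\max}+2\|\varphi\|)$.*

*(ii) $\mathbf E[\hat Q^L_0]=Q^{\pi_\varphi}\le Q^*\le\mathbf E[\hat Q^U_0]$.*

*(iii) With exact penalties, $\|\hat Q_0-\varphi\|\le\tau\|H\varphi-\varphi\|\le2\tau\|\varphi-Q^*\|$.*

Appendix A.1 derives all three parts directly from (2) and (3).

## 4. QL with Lookahead Bounds

### 4.1. The Idealized Algorithm

Clipping is defined by $\Pi_{[\ell,u]}[z]=\max\{\ell,\min\{u,z\}\}$. Whether or not $\ell\le u$, it satisfies

$$\min\{u,z\}\le\Pi_{[\ell,u]}[z]\le\max\{\ell,z\}.\tag{4}$$

**Algorithm 1 (LBQL; El Shar & Jiang, 2020).** Start from tables $L_0\le Q_0=Q_0'\le U_0$. For $n=0,1,2,\ldots$, do the following.

1. Visit a pair $x_n$ under the behavior policy. Choose nonnegative stepsize tables $\alpha_n,\beta_n$ that vanish off $x_n$.
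2. Observe the disturbance $w_{n+1}$ and the reward $r_n$. With $y_n(x)=r_n(x)+\gamma V_{Q'_n}(f(x,w_{n+1}))$, set at $x_n$

$$Q_{n+1}=(1-\alpha_n)Q'_n+\alpha_ny_n.\tag{5}$$

3. Solve (2) and (3) with $\varphi=Q_{n+1}$ and fresh samples. With $y^U_n=\hat Q_0^U$ and $y^L_n=\hat Q_0^L$, set at $x_n$

$$U_{n+1}=\Pi_{[-\rho,\infty]}\big[(1-\beta_n)U_n+\beta_ny^U_n\big],\tag{6}$$

$$L_{n+1}=\Pi_{[-\infty,\rho]}\big[(1-\beta_n)L_n+\beta_ny^L_n\big],\tag{7}$$

$$Q'_{n+1}=\Pi_{[L_{n+1},U_{n+1}]}\big[Q_{n+1}\big].\tag{8}$$

At $x\ne x_n$, the entries of $L$, $U$ and $Q'$ are unchanged, and $Q_{n+1}(x)$ copies either $Q_n(x)$ or $Q'_n(x)$. Both conventions occur in the original analysis, and we allow either.

Let $\mathcal F_n$ be the history after item 1 of iteration $n$, and $\mathcal G_n$ the history after item 2. The disturbance $w_{n+1}$ is independent of $\mathcal F_n$, and the lookahead samples are independent of $\mathcal G_n$. The original proofs take $r_n=r$. We allow any $r_n$ with $\mathbf E[r_n\mid\mathcal F_n]=r$ and $\|r_n\|\le R$, for a constant $R\ge R_{\max}$.

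### 4.2. Analysis of Convergence

We begin with boundedness. It holds for any values of the lookahead estimates, because (6) and (7) prevent the clipping step from pushing the iterate outward beyond $[-\rho,\rho]$.

**Proposition 2 (Boundedness).** *On every run with $\alpha_n\le1$ for all large $n$, the sequences $Q_n$ and $Q'_n$ are bounded.*

The next lemma is the main tool. In the limit, a clipped average can be held up only by its floor or by the mean of its targets. Likewise, it can be held down only by its ceiling or by that mean.

**Lemma 1 (Clipped Averages).** *Let $(\mathcal H_n)$ be a filtration. Let $\lambda_n\ge0$ be $\mathcal H_n$-measurable and $Y_n$ be $\mathcal H_{n+1}$-measurable, with*

$$\sum_n\lambda_n=\infty,\qquad\sum_n\lambda_n^2<\infty,\qquad\sup_n\mathbf E[Y_n^2\mid\mathcal H_n]<\infty$$

*almost surely. Put $m_n=\mathbf E[Y_n\mid\mathcal H_n]$. Suppose that real random variables $X_n$ and extended real random variables $\ell_n,u_n$ satisfy*

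$$\min\{u_n,A_n\}\le X_{n+1}\le\max\{\ell_n,A_n\},\qquad A_n=(1-\lambda_n)X_n+\lambda_nY_n.\tag{9}$$

*Then, almost surely,*

$$\liminf_n\min\{u_n,m_n\}\le\liminf_nX_n\le\limsup_nX_n\le\limsup_n\max\{\ell_n,m_n\}.\tag{10}$$

The levels $\ell_n,u_n$ need not be adapted, ordered, or convergent. Their dependence on the iterate therefore causes no difficulty.

**Assumption 1.** Almost surely, for every pair $x$,

$$\sum_n\alpha_n(x)=\sum_n\beta_n(x)=\infty,\qquad\sum_n\big(\alpha_n(x)^2+\beta_n(x)^2\big)<\infty.$$

This is the stepsize assumption of El Shar & Jiang (2020), with the usual convention that a stepsize is zero when its entry is not updated. The convention is necessary, since otherwise an action might never be tried. Under it every pair is visited infinitely often, so their separate condition on state visits is automatic.

**Theorem 1 (Convergence of LBQL).** *Run Algorithm 1 under Assumption 1. Almost surely:*

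*(i) $Q'_n\to Q^*$, whether the penalties are sampled or exact.*

*(ii) With exact penalties, $L_n$, $Q'_n$ and $U_n$ all tend to $Q^*$.*

The proof, in Appendix A.4, reads (10) for each table. For the bounds, it gives $\limsup L_n\le Q^*\le\liminf U_n$. For the iterate, it then shows that $D=\limsup\|Q'_n-Q^*\|$ satisfies $D\le\gamma D$. The two unused inequalities for the bounds give part (ii). The table below compares this with the original argument.

| Step | El Shar & Jiang (2020) | This paper |
|---|---|---|
| $L_n\le U_n$ | Two lemmas | Not needed |
| Boundedness | Case analysis with four envelope sequences | One eventually nonincreasing quantity |
| Validity of the bounds | Noise process, comparison sequence, and induction | Lemma 1 |
| $Q'_n\to Q^*$ | Nested inductions with restarted noise processes, using two results of Bertsekas & Tsitsiklis (1996) | Lemma 1 |
| $L_n,U_n\to Q^*$ | Strong duality and a theorem of Kushner & Yin (2003) | Proposition 1(iii) and Lemma 1 |

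### 4.3. Convergence of LBQL with Experience Replay

The replay version needs no simulator. Let $\hat p_n$ be the empirical law of the observed disturbances $w_1,\ldots,w_{n+1}$. In item 3 of Algorithm 1, the sample path is now generated with $\hat p_n$ in place of $p$, and the expectation in the penalty is computed exactly under $\hat p_n$. Everything else is unchanged.

Given $\mathcal G_n$, this is the exact-penalty lookahead of the MDP with disturbance law $\hat p_n$. Write $H_n$ and $Q_n^*$ for the Bellman operator and optimal action-value function of that MDP.

**Lemma 2.** *Almost surely, $Q_n^*\to Q^*$.*

**Theorem 2 (Convergence with Experience Replay).** *Under Assumption 1, the tables $L_n$, $Q'_n$ and $U_n$ of the replay version all tend to $Q^*$ almost surely.*

## 5. Conclusion

Both convergence theorems for LBQL follow from one lemma on clipped averages and three direct estimates on the lookahead recursions. For convergence of the iterate, the proof needs only that the bound estimates have bounded conditional second moments, and conditional means that are asymptotically on the correct side of $Q^*$. It therefore applies to any other source of bounds with these properties. The argument is asymptotic, and it leaves open how much the bounds speed up learning.

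## Appendix A. Proofs

### A.1. Proof of Proposition 1

Consider trajectories of pairs $z_0=x,z_1,\ldots,z_{\tau-1}$ in which the state of $z_{t+1}$ is $h(z_t,\omega_{t+1})$. Unrolling (2) shows that $\hat Q^U_0(x)$ is the maximum of

$$G=\sum_{t<\tau}\big[r(z_t)-\zeta_t(z_t)\big]$$

over the actions at stages $t\ge1$. Unrolling (3) shows that $\hat Q^L_0(x)$ is this sum when those actions follow $\pi_\varphi$. Each summand has absolute value at most $R_{\max}+2\|\varphi\|$. This proves (i) and, since $\mathbf E[\tau]<\infty$, permits termwise expectations.

Suppose the actions follow a stationary policy $\pi$. The event $\{t<\tau\}$, and the pair $z_t$ on that event, are determined by $\omega_1,\ldots,\omega_t$. The table $\zeta_t$ is independent of these samples and has mean zero, so the penalties contribute nothing to $\mathbf E[G]$. The event $\{t<\tau\}$ has probability $\gamma^t$, and conditionally on it $\omega_1,\ldots,\omega_t$ are i.i.d. with law $p$. Hence $\mathbf E[G]=Q^\pi(x)$. Taking $\pi=\pi_\varphi$ for the lower estimate and $\pi=\pi_{Q^*}$ for the upper estimate proves (ii).

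With exact penalties, $r(x)-\zeta_t(x)=(H\varphi)(x)-V_\varphi(s')$. The recursions become

$$(\hat Q^U_t-\varphi)(x)=(H\varphi-\varphi)(x)+\Big[\max_a\hat Q^U_{t+1}(s',a)-\max_a\varphi(s',a)\Big],$$

$$(\hat Q^L_t-\varphi)(x)=(H\varphi-\varphi)(x)+\Big[(\hat Q^L_{t+1}-\varphi)(s',\pi_\varphi(s'))\Big].$$

Each bracket vanishes at $t=\tau-1$, where $s'=\tilde s$. At earlier stages its absolute value is at most $\|\hat Q_{t+1}-\varphi\|$. Summing over the $\tau$ stages gives $\|\hat Q_0-\varphi\|\le\tau\|H\varphi-\varphi\|$. Finally, $\|H\varphi-\varphi\|\le(1+\gamma)\|\varphi-Q^*\|$ by contraction, which proves (iii). ∎

### A.2. Proof of Proposition 2

Let $B_n=\max\{R/(1-\gamma),\|Q_n\|,\|Q'_n\|\}$. Then $\rho\le B_n$ and $\|y_n\|\le R+\gamma B_n\le B_n$. If $\alpha_n\le1$, then (5) is a convex combination, so $\|Q_{n+1}\|\le B_n$. At $x_n$ we have $L_{n+1}\le\rho$ and $U_{n+1}\ge-\rho$, so (4) gives $|Q'_{n+1}(x_n)|\le B_n$. The other entries of $Q'$ do not move. Thus $B_{n+1}\le B_n$ for all large $n$. ∎

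### A.3. Proof of Lemma 1

Put $d_n=\lambda_n(Y_n-m_n)$ and $v_n=\sum_{k\le n}\mathbf E[d_k^2\mid\mathcal H_k]$. For each integer $j\ge1$, the partial sums of $\sum_nd_n\mathbf 1\{v_n\le j\}$ form a martingale with second moments at most $j$. A martingale bounded in $L^2$ converges almost surely (Williams, 1991, Section 12.1). The hypotheses give $\sup_nv_n<\infty$ almost surely, so $\sum_nd_n$ converges almost surely.

Fix an outcome on which this series converges and the hypotheses hold. The tails $T_n=\sum_{k\ge n}d_k$ tend to zero. Since $T_{n+1}=T_n-d_n$, adding them removes the noise from the average:

$$A_n+T_{n+1}=(1-\lambda_n)(X_n+T_n)+\lambda_n(m_n+T_n).$$

Take any real $c>\limsup_n\max\{\ell_n,m_n\}$. If there is none, the upper bound in (10) is trivial. For all large $n$, we have $\lambda_n\le1$, $\ell_n+T_{n+1}\le c$ and $m_n+T_n\le c$. Writing $z^+=\max\{z,0\}$, the right inequality of (9) then gives

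$$(X_{n+1}+T_{n+1}-c)^+\le(1-\lambda_n)\,(X_n+T_n-c)^+.$$

Because $\sum_n\lambda_n=\infty$, these positive parts tend to zero. Hence $\limsup_nX_n\le c$, which proves the upper bound in (10). The lower bound follows on replacing $(X_n,Y_n,\ell_n,u_n)$ by $(-X_n,-Y_n,-u_n,-\ell_n)$. ∎

### A.4. Proof of Theorem 1

All statements below hold almost surely. Assumption 1 gives $\alpha_n\to0$, so $Q_n$ and $Q'_n$ are bounded by Proposition 2.

Let $m^L_n=\mathbf E[y^L_n\mid\mathcal G_n]$ and $m^U_n=\mathbf E[y^U_n\mid\mathcal G_n]$. Since $Q_{n+1}$ is $\mathcal G_n$-measurable, Proposition 1 applies conditionally with $\varphi=Q_{n+1}$. It gives

$$m^L_n\le Q^*\le m^U_n,\tag{11}$$

and, with exact penalties,

$$\max\big\{\|m^L_n-Q_{n+1}\|,\ \|m^U_n-Q_{n+1}\|\big\}\le\frac{2}{1-\gamma}\,\|Q_{n+1}-Q^*\|.\tag{12}$$

At each pair $x$, we apply Lemma 1 with the following three choices.

| $X_n$ | $\mathcal H_n$ | $\lambda_n$ | $Y_n$ | $m_n$ | $\ell_n$ | $u_n$ |
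|---|---|---|---|---|---|---|
| $L_n$ | $\mathcal G_n$ | $\beta_n$ | $y^L_n$ | $m^L_n$ | $-\infty$ | $\rho$ |
| $U_n$ | $\mathcal G_n$ | $\beta_n$ | $y^U_n$ | $m^U_n$ | $-\rho$ | $\infty$ |
| $Q'_n$ | $\mathcal F_n$ | $\alpha_n$ | $y_n$ | $HQ'_n$ | $L_{n+1}$ | $U_{n+1}$ |

Condition (9) follows from (4) when $x=x_n$. Otherwise it holds because $X_{n+1}=X_n=A_n$. The conditional second moments are at most $\mathbf E[\tau^2]\,(R_{\max}+2\|Q_{n+1}\|)^2$ in the first two rows, by Proposition 1(i), and at most $(R+\|Q'_n\|)^2$ in the third. They are therefore bounded in $n$.

*Step 1: the bounds become valid.* The first two rows and (11) give

$$\limsup_nL_n\le\limsup_nm^L_n\le Q^*\le\liminf_nm^U_n\le\liminf_nU_n.\tag{13}$$

*Step 2: the iterate converges.* Let $D=\limsup_n\|Q'_n-Q^*\|$, which is finite. By contraction, $\limsup_n\|HQ'_n-Q^*\|\le\gamma D$. The third row and (13) therefore give

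$$Q^*-\gamma D\le\liminf_nQ'_n\le\limsup_nQ'_n\le Q^*+\gamma D.$$

There are finitely many pairs, so $D\le\gamma D$. Thus $D=0$, which proves (i).

*Step 3: the bounds converge.* Along the infinitely many visits to a pair $x$,

$$Q_{n+1}(x)-Q'_n(x)=\alpha_n(x)\big(y_n(x)-Q'_n(x)\big)\to0.$$

Between visits, $Q_{n+1}(x)$ copies $Q_n(x)$ or $Q'_n(x)$. Hence $Q_n\to Q^*$ as well. With exact penalties, (12) now shows that $m^L_n\to Q^*$ and $m^U_n\to Q^*$. The remaining inequalities of (10) for the first two rows read

$$\liminf_nL_n\ge\min\{\rho,Q^*\}=Q^*,\qquad\limsup_nU_n\le\max\{-\rho,Q^*\}=Q^*.$$

Together with (13), they prove (ii). ∎

**Remark.** The limit $L_n\to Q^*$ also holds with sampled penalties. Since $Q_n\to Q^*$ and there are finitely many pairs, $\pi_{Q_{n+1}}$ is greedy for $Q^*$ for all large $n$. Proposition 1(ii) then gives $m^L_n=Q^*$, which replaces (12) for the lower bound in Step 3.

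### A.5. Proof of Lemma 2

Apply the strong law of large numbers to the bounded variables $V_{Q^*}(f(x,w_k))$, for each of the finitely many pairs $x$. It gives $H_nQ^*\to HQ^*=Q^*$ almost surely. Since $H_n$ is a $\gamma$-contraction with fixed point $Q_n^*$,

$$\|Q^*_n-Q^*\|\le\gamma\|Q^*_n-Q^*\|+\|H_nQ^*-Q^*\|.$$

Hence $\|Q^*_n-Q^*\|\le\|H_nQ^*-Q^*\|/(1-\gamma)\to0$. ∎

### A.6. Proof of Theorem 2

Proposition 2 still holds, because its proof does not involve the lookahead estimates. The law $\hat p_n$ is $\mathcal G_n$-measurable, so Proposition 1 applies conditionally on $\mathcal G_n$ to the MDP with that law. It gives the same second-moment bounds as in Appendix A.4, and it gives (11) and (12) with $Q_n^*$ in place of $Q^*$.

By Lemma 2, the new form of (11) still implies (13). Step 2 and the first part of Step 3 then give $Q'_n\to Q^*$ and $Q_n\to Q^*$. Hence $\|Q_{n+1}-Q_n^*\|\to0$, and the new form of (12) yields $m^L_n\to Q^*$ and $m^U_n\to Q^*$. The last display of Step 3, together with (13), gives $L_n\to Q^*$ and $U_n\to Q^*$. ∎
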